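# Many-User Multiple Access with Random User Activity: A Direct Proof of State Evolution and a Corrected Finite-Length Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Pascual Cobo and Venkataramanan analyze the Gaussian multiple access channel with random user activity through two principal theorems. One is a finite-length achievability bound. The other is state evolution for spatially coupled approximate message passing (AMP) with matrix-valued iterates.

We give a short proof of the state evolution theorem that invokes no earlier AMP result. It yields almost sure limits for test functions of every order $m\ge2$. We assume blockwise convergence of the signal and noise, and Lipschitz denoisers whose Jacobians are continuous almost everywhere. For $m>2$ we also impose an integrability condition on the initializer, which the zero initializer satisfies.

The finite-length bound cannot be proved as stated, because it contradicts a hypothesis-testing converse. We give a one-page proof of a corrected bound, with the same exponent function and different combinatorial factors.

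## 1 Introduction

Consider $L$ users who share $n$ uses of a Gaussian channel. A random subset of them is active, and each active user sends one of $M=2^k$ codewords of energy at most $nP$. The receiver observes the sum of these codewords in Gaussian noise. It must find out who transmitted and what they sent.

Liu, Pascual Cobo and Venkataramanan [1] devote a proof section to each of two theorems about this problem. Their Theorem 1 bounds the error probabilities of random coding at finite length. Their Theorem 3 is the state evolution result, from which they deduce the guarantees for their CDMA scheme. We treat both. Their asymptotic random coding bound (Theorem 2), which relies on threshold saturation, is outside our scope.

### 1.1 Main Contributions

i) **State evolution.** Theorem 2 below is [1, Theorem 3], with the conventions discussed in Section 3.2. We prove it directly for the coupled decoder. Along the trajectory, each block of the design matrix acts almost like a matrix of bounded rank built from independent Gaussian vectors. Two cancellations then give the theorem for $m=2$, which is the case needed for CDMA. A separate moment estimate covers $m>2$.

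ii) **Finite length.** Proposition 1 shows that [1, Theorem 1] is false for every $L$, even if the code and decoder may be chosen freely. Theorem 1 below is a replacement. It has different combinatorial factors and does not imply the original statement in general. Its proof is a single count, with no division into cases.

### 1.2 Related Work

**Random access.** The two nested uses of Gallager's $\rho$-trick [2] in Section 4.2 are due to Polyanskiy [3]. The decoder and the exponent function come from Ngo et al. [4]. Converses for joint detection and decoding by binary hypothesis testing appear in [5].

**Approximate message passing.** The proof in [1] follows [6] and lifts the coupled iteration to an i.i.d. one with wider iterates. It matches the two iterations, matches their state evolutions, and cites Javanmard and Montanari [7]. That paper embeds the problem in a symmetric one and applies the conditioning method of Bolthausen [8] and Bayati and Montanari [9]; see also [10].

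The conditioning method tracks covariances between different iterations and inverts them. Singular covariances must therefore be excluded, or removed by perturbing the denoisers [11]. The short coupling proof of Reeves [12] is written for symmetric matrices, and its main bounds also assume a nonsingular covariance across iterations. Our proof has no lifting, symmetric embedding or perturbation, and it never forms a covariance between two iterations.

**Closest techniques.** Lemma 1 is a blockwise form of the Gram–Schmidt construction of Li and Wei [13], which is related to those of Lu [14] and Reeves [12]. Li and Wei treat vector iterates and i.i.d. designs, and bound the residual terms by long nonasymptotic estimates. We remove the residuals pathwise, by compactness. Splitting a product into a Gaussian part and a Stein correction is also the viewpoint of Yang [15]. Section 5.4 uses the leave-out method of [16, 17].

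### 1.3 Performance Metrics

Call a subset of $[L]\times[M]$ *admissible* if it has at most one pair per user. Let $\mathcal W$ and $\widehat{\mathcal W}$ be the transmitted and decoded sets, and let $K_{\rm a}=|\mathcal W|$. The *error type* $(i,j,e)$ counts, in this order:

- the active users declared silent (missed detections);
- the silent users declared active (false alarms);
- the active users decoded to a wrong message (active user errors).

With $0/0=0$,
$$p_{\rm MD}=\mathbb E[i/K_{\rm a}],\qquad p_{\rm FA}=\mathbb E[j/|\widehat{\mathcal W}|],\qquad p_{\rm AUE}=\mathbb E[e/K_{\rm a}].$$

**Notation.** We write $[a:b]$ for the integers from $a$ to $b$, and $x^+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The symbol $\lesssim$ hides constants independent of the dimension.

## 2 Finite-Length Achievability Bounds

### 2.1 Random Coding and Decoding

Let the noise be $z\sim\mathcal N(0,I_n)$, and fix $0<P'<P$. Draw all $LM$ codewords independently from $\mathcal N(0,P'I_n)$. An active user sends its codeword if the energy is at most $nP$, and sends zero otherwise. As in [3, 4], the receiver works with the untruncated codewords. Write $c(\mathcal S)$ for their sum over a set $\mathcal S$.

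Fix integers $0\le\kappa_l\le\kappa_u\le L$ and $r_l,r_u\ge0$. Let $f_\kappa$ be the density of $\mathcal N(0,(1+\kappa P')I_n)$. Given the output $y$, the receiver picks the $\kappa'\in[\kappa_l:\kappa_u]$ that maximizes $f_{\kappa'}(y)$. It then minimizes $\|y-c(\mathcal S)\|$ over admissible sets with
$$\underline\kappa':=\max\{\kappa_l,\kappa'-r_l\}\le|\mathcal S|\le\min\{\kappa_u,\kappa'+r_u\}=:\overline\kappa'.$$

### 2.2 A Counterexample and a Corrected Bound

**Proposition 1.** *Fix $L\ge1$, and let the users be active independently with probability $1/2$. Take $\kappa_l=0$, $\kappa_u=r_l=r_u=L$, $nP=9\ln M$ and $nP'=8\ln M$. For all large $M$ and all $n\ge n_0(M)$, no scheme obeying the energy constraint satisfies the three bounds of [1, Theorem 1]. This includes randomized schemes and arbitrary decoders.*

To state the corrected bound, fix $\kappa,\kappa'\in[\kappa_l:\kappa_u]$ and put
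$$u=(\kappa-\overline\kappa')^+,\qquad v=(\underline\kappa'-\kappa)^+,\qquad P_1=1+(u+v)P'.$$
The possible error types form the set
$$\mathcal T=\{(i,j,e)\in\mathbb Z_{\ge0}^3:\ i+e\le\kappa,\ \ j\le L-\kappa,\ \ \underline\kappa'\le\kappa-i+j\le\overline\kappa'\}.$$
Each has $i\ge u$ and $j\ge v$. Let $t=i+e-u$ and $\hat t=j+e-v$, and define
$$D=\frac{\binom\kappa u\binom{L-\kappa}vM^v}{\binom iu\binom jv},\qquad N_1=\binom te(M-1)^e\binom{L-\kappa-v}{j-v}M^{j-v},\qquad N_2=\binom{\kappa-u}t.$$
For $\rho,\rho_1\in[0,1]$ and $\lambda\ge0$, let
$$\chi=\frac{\rho\lambda}{1+P'\hat t\lambda},\qquad a=\rho\ln(1+P'\hat t\lambda)+\ln(1+P't\chi),\qquad b=\rho\lambda-\frac{\chi}{1+P't\chi}.$$
Taking the infimum over parameters with $\rho_1P_1b<1$, set
$$\pi(i,j,e)=D\,\inf\ N_2^{\rho_1}N_1^{\rho\rho_1}\exp(-n\rho_1a/2)\,(1-\rho_1P_1b)^{-n/2}.$$
Finally, with an empty minimum read as $1$, let
$$\xi(\kappa,\kappa')=\min_{\kappa''\in[\kappa_l:\kappa_u]\setminus\{\kappa'\}}\mathbb P_{y\sim f_\kappa}\big(f_{\kappa'}(y)\ge f_{\kappa''}(y)\big),$$
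$$\tilde p=\mathbb P(K_{\rm a}\notin[\kappa_l:\kappa_u])+\mathbb E[K_{\rm a}]\;\mathbb P(\|z\|^2>nP/P').$$

**Theorem 1 (Corrected finite-length bounds).** *For any distribution of $K_{\rm a}$, time-sharing among at most four joint codebooks achieves, simultaneously for $\bullet\in\{\rm MD,FA,AUE\}$,*
$$p_\bullet\le\tilde p+\sum_{\kappa,\kappa'=\kappa_l}^{\kappa_u}\mathbb P(K_{\rm a}=\kappa)\sum_{(i,j,e)\in\mathcal T}\Delta_\bullet\min\{\pi(i,j,e),\xi(\kappa,\kappa')\},$$
*where $\Delta_{\rm MD}=i/\kappa$, $\Delta_{\rm FA}=j/(\kappa-i+j)$ and $\Delta_{\rm AUE}=e/\kappa$.*

Both results are proved in Section 4.

**Remarks**

1. The quantities $\tilde p,\xi,a,b,P_1$ and $N_2$ agree with those of [1]. The negative values of $\lambda$ allowed there give $a\le0\le b$ and gain nothing.

2. The count in [1] leaves out the choice of the $(\hat t-t)^+$ surplus false alarms, which contributes a factor of at least $M^{(\hat t-t)^+}$. Proposition 1 exploits this omission.

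3. We make two further changes. The factor $D$ pays for the $u$ forced misses and $v$ forced false alarms, whose identities depend on the codebook. Also, [1] apportions an error probability among types in proportion to their numbers, by exchangeability. The constraint of one codeword per user breaks that symmetry, so we bound each type separately. We do not know whether these two changes are necessary.

4. If $K_{\rm a}=\kappa_l=\kappa_u=L$, then $D=1$, the types are $(0,0,t)$, and $N_1=(M-1)^t$. In this case Theorem 1 implies the bound stated in [1].

## 3 Spatially Coupled AMP

### 3.1 AMP Decoding and State Evolution

The CDMA scheme of [1] leads to the model $Y=AX+\mathcal E$, with $A\in\mathbb R^{\tilde n\times L}$ and $X\in\mathbb R^{L\times k}$. Split $A$ into $\mathsf R\times\mathsf C$ blocks $A_{rc}$ of size $p\times q$, where $p=\tilde n/\mathsf R$ and $q=L/\mathsf C$. All entries are independent, and those of $A_{rc}$ are $\mathcal N(0,W_{rc}/p)$, with $\sum_rW_{rc}=1$. On other tall matrices, a subscript $r$ or $c$ selects a block of rows, and $i$ or $\ell$ selects one row.

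We keep $k,\mathsf R,\mathsf C,W$ fixed and let $q/p\to\beta\in(0,\infty)$. In the notation of [1], $\beta=k\mu_{\rm in}$.

Given denoisers $\eta_{t,c}:\mathbb R^k\to\mathbb R^k$ and initial matrices $\Psi^0_c$, state evolution is the recursion
$$\Phi^t_r=\sigma^2I+\beta\sum_cW_{rc}\Psi^t_c,\qquad T^t_c=\Big[\sum_rW_{rc}(\Phi^t_r)^{-1}\Big]^{-1},$$
$$\Psi^{t+1}_c=\mathbb E\big[(\bar X-\eta_{t,c}(\bar X+G^t_c))(\bar X-\eta_{t,c}(\bar X+G^t_c))^\top\big].$$
Here $G^t_c\sim\mathcal N(0,T^t_c)$ is independent of the limiting signal row $\bar X$. The recursion presupposes that each $\Phi^t_r$ is invertible, which is automatic if $\sigma>0$. The matrices $Q^t_{rc}=(\Phi^t_r)^{-1}T^t_c$ satisfy
$$\sum_rW_{rc}Q^t_{rc}=I,\qquad\sum_rW_{rc}(Q^t_{rc})^\top\Phi^t_rQ^t_{rc}=T^t_c.\tag{1}$$

In terms of the error $U^t=X-X^t$, the decoder of [1] reads
$$Z^t_r=\mathcal E_r+\sum_cA_{rc}U^t_c+\beta\sum_cW_{rc}Z^{t-1}_rQ^{t-1}_{rc}(J^{t-1}_c)^\top,\tag{2}$$
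$$S^t_c=X_c-U^t_c+\sum_rA_{rc}^\top Z^t_rQ^t_{rc},\qquad X^{t+1}_c=\eta_{t,c}(S^t_c).\tag{3}$$
The denoiser acts row by row, and $J^t_c$ is the average of its Jacobian $\eta'_{t,c}$ over the rows of $S^t_c$. The last sum in (2) is absent at $t=0$.

### 3.2 Asymptotic Analysis

Fix $m\in[2,\infty)$. We assume the following, with limits holding almost surely.

**(H1)** $(X,X^0,\mathcal E)$ is independent of $A$, and $q^{-1}(U^0_c)^\top U^0_c\to\Psi^0_c$.

**(H2)** In each block, the empirical laws of the rows of $X$ and $\mathcal E$ converge in $m$-Wasserstein distance to the laws of $\bar X$ and $\bar{\mathcal E}$. Both have finite $m$th moments, and $\mathbb E[\bar{\mathcal E}\bar{\mathcal E}^\top]=\sigma^2I$.

**(H3)** Each $\eta_{t,c}$ is Lipschitz, and $\eta'_{t,c}$ is a bounded Borel version of its Jacobian that is continuous Lebesgue-almost everywhere.

**(H4)** If $m>2$, the empirical laws of $\|X^0_\ell\|^m$ are uniformly integrable.

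**Theorem 2 (State evolution).** *Assume (H1)–(H4). Let $\varphi:\mathbb R^{2k}\to\mathbb R$ be continuous with $|\varphi(x)|\lesssim1+\|x\|^m$; this includes every pseudo-Lipschitz function of order $m$. For all $t\ge0$, $r$ and $c$, almost surely,*
$$\frac1q\sum_{\ell\in\text{block }c}\varphi(S^t_\ell,X_\ell)\to\mathbb E\,\varphi(\bar X+G^t_c,\bar X),\tag{4}$$
$$\frac1p\sum_{i\in\text{block }r}\varphi(Z^t_i,\mathcal E_i)\to\mathbb E\,\varphi(\bar{\mathcal E}+H^t_r,\bar{\mathcal E}),\tag{5}$$
*where $H^t_r\sim\mathcal N(0,\Phi^t_r-\sigma^2I)$ is independent of $\bar{\mathcal E}$.*

The proof is in Section 5. Composing $\varphi$ with $\eta_{t,c}$ in (4) gives the first conclusion of [1, Theorem 3]. For Gaussian noise, $\bar{\mathcal E}+H^t_r\sim\mathcal N(0,\Phi^t_r)$, and (5) is the second conclusion with its joint law made explicit.

**Remarks**

1. Independence of $X^0$ from $A$, blockwise convergence and the noise second moment are all used in the proof in [1], although its theorem does not list them. Convergence over the whole matrix would not suffice, as sorting the rows shows.

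2. A Lipschitz function may fail to be differentiable on a null set, so (2) needs a convention, and [1] gives none. Assumption (H3) is the standard one [10, (A5)], but it does exclude some Lipschitz functions. We use continuity only to show that $J^t_c$ converges. Thus the theorem holds for *all* Lipschitz denoisers if $J^t_c$ is replaced by $\mathbb E\,\eta'_{t,c}(\bar X+G^t_c)$.

3. The initializer $X^0=0$ prescribed in [1] satisfies (H4). For general $X^0$ and $m>2$, some such condition is needed. Take $\mathsf R=\mathsf C=k=1$, $X=0$, $X^0=(-\sqrt q,0,\dots,0)^\top$ and identity denoisers. The first entry of $S^1$ is then $\sqrt q(\beta-q/p)+O_{\mathbb P}(1)$, which violates (4) if $q/p\to\beta$ slowly.

## 4 Proofs of Proposition 1 and Theorem 1

### 4.1 Proof of Proposition 1

We first evaluate the bounds of [1, Theorem 1]. Here $u=v=0$ and $P_1=1$. Each bound is at most $\tilde p$ plus a sum of terms $p(t,\hat t)$ with weights in $[0,1]$. The number of terms depends only on $L$, and those with $t=\hat t=0$ have weight zero.

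Choosing $\rho=\rho_1=1$ and $\lambda=1/2$ in the definition of $p(t,\hat t)$ in [1] gives
$$p(t,\hat t)\le4^LM^{\min\{t,\hat t\}}\Big(1+\frac{(t+\hat t)P'}4\Big)^{-n/2}\xrightarrow[n\to\infty]{}4^LM^{-\max\{t,\hat t\}}.$$
Also $\tilde p\to0$, since $P/P'=9/8$. So for $n\ge n_0(M)$, all three claimed bounds are at most $C_L/M$, where $C_L$ depends only on $L$.

Suppose a scheme meets these bounds. Condition on its randomness and on the activity and messages of users $2,\dots,L$. Put $s=\sqrt{\ln M}$, and let $\mathrm Q$ be the standard Gaussian tail function.

For each message $w$, the event that user 1 is decoded to $w$ is a test of "user 1 is silent" against "user 1 sent $w$". Let $\alpha_w$ and $\beta_w$ be its false-positive and miss probabilities. The two hypotheses are Gaussian with identity covariance, and their means are at most $3s$ apart. By the Neyman–Pearson lemma, either $\alpha_w\ge\mathrm Q(1.8s)$ or $\beta_w\ge\mathrm Q(1.2s)$. Hence
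$$1\le\frac{\alpha_w}{\mathrm Q(1.8s)}+\frac{\beta_w}{\mathrm Q(1.2s)}.$$

Average over $w$ and over the conditioning. The $M$ decoding events are disjoint, and an error for user 1 contributes at least $1/L$ to the relevant fraction. Since $\mathrm Q(xs)=M^{-x^2/2+o(1)}$,
$$1\le\frac{2Lp_{\rm FA}}{M\,\mathrm Q(1.8s)}+\frac{2L(p_{\rm MD}+p_{\rm AUE})}{\mathrm Q(1.2s)}\le M^{-0.38+o(1)}+M^{-0.28+o(1)}.$$
This fails for large $M$. ∎

### 4.2 Proof of Theorem 1

The error fractions lie in $[0,1]$. At an additive cost $\tilde p$, we may therefore ignore truncation and discard the event $K_{\rm a}\notin[\kappa_l:\kappa_u]$.

Fix $\mathcal W$ of size $\kappa$. Let $F$ be the event that the receiver picks $\kappa'$ and the error type is $(i,j,e)$. Since $y\sim f_\kappa$, we have $\mathbb P(F)\le\xi(\kappa,\kappa')$. We now show that $\mathbb P(F)\le\pi(i,j,e)$.

**Counting.** Choose $\mathcal U\subset\mathcal W$ of size $u$, and an admissible set $\mathcal V$ of $v$ pairs belonging to silent users. Let $F_{\mathcal U,\mathcal V}$ be the part of $F$ on which the users of $\mathcal U$ are declared silent and $\mathcal V\subset\widehat{\mathcal W}$. Each outcome in $F$ lies in exactly $\binom iu\binom jv$ of these events, so
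$$\mathbb P(F)\le D\max_{\mathcal U,\mathcal V}\mathbb P(F_{\mathcal U,\mathcal V}).\tag{6}$$

The set $\mathcal W^\circ=(\mathcal W\setminus\mathcal U)\cup\mathcal V$ is admissible, and its size lies in $[\underline\kappa':\overline\kappa']$. Its residual is
$$\zeta=y-c(\mathcal W^\circ)=z+c(\mathcal U)-c(\mathcal V)\sim\mathcal N(0,P_1I_n).$$
On $F_{\mathcal U,\mathcal V}$ we have $\widehat{\mathcal W}=(\mathcal W^\circ\setminus\mathcal S)\cup\widehat{\mathcal S}$, where:

- $\mathcal S$ is a $t$-subset of $\mathcal W\setminus\mathcal U$, for which there are $N_2$ choices;
- $\widehat{\mathcal S}$ assigns wrong messages to $e$ users of $\mathcal S$, and messages to $j-v$ further silent users, for which there are $N_1$ choices given $\mathcal S$.

For each fixed choice, $\zeta$, $c(\mathcal S)$ and $c(\widehat{\mathcal S})$ are independent.

**Averaging.** The decoded set fits $y$ at least as well as $\mathcal W^\circ$. Hence
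$$\mathbf 1_{F_{\mathcal U,\mathcal V}}\le\Big(\sum_{\mathcal S}\Lambda_{\mathcal S}^\rho\Big)^{\rho_1},\qquad\Lambda_{\mathcal S}=\sum_{\widehat{\mathcal S}}\exp\Big(\frac\lambda2\big(\|\zeta\|^2-\|\zeta+c(\mathcal S)-c(\widehat{\mathcal S})\|^2\big)\Big).$$
For $g\sim\mathcal N(0,sI_n)$ and $1+s\theta>0$, completing the square gives
$$\mathbb E\exp\Big(-\frac\theta2\|x+g\|^2\Big)=(1+s\theta)^{-n/2}\exp\Big(-\frac{\theta\|x\|^2}{2(1+s\theta)}\Big).\tag{7}$$
Use Jensen's inequality, and then (7) with $\theta=\lambda$ and with $\theta=\chi$:
$$\mathbb E[\Lambda_{\mathcal S}^\rho\mid\zeta]\le\mathbb E\big[\,\mathbb E[\Lambda_{\mathcal S}\mid\zeta,c(\mathcal S)]^\rho\bigm|\zeta\big]=N_1^\rho\exp\big((b\|\zeta\|^2-na)/2\big).$$
Jensen's inequality once more, and (7) with $\theta=-\rho_1b$, give
$$\mathbb P(F_{\mathcal U,\mathcal V})\le N_2^{\rho_1}N_1^{\rho\rho_1}\exp(-n\rho_1a/2)\,(1-\rho_1P_1b)^{-n/2}.$$

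With (6), this proves the three bounds on average over the codebook. The mean of a bounded random vector in $\mathbb R^3$ lies in the convex hull of its values. By Carathéodory's theorem, a mixture of four codebooks attains that mean. ∎

## 5 Proof of Theorem 2

### 5.1 Preliminaries

Condition on $(X,X^0,\mathcal E)$ and treat these matrices as deterministic. Fix a last iteration $t_*$, and put $d=k(t_*+1)$. We say that the rows of a matrix *converge* to a random vector if their empirical law does so in $2$-Wasserstein distance. We use three standard facts.

**(F1)** Convergence in $m$-Wasserstein distance is equivalent to weak convergence together with convergence of $m$th moments, or with uniform integrability of $\|x\|^m$. It implies convergence of the averages of continuous functions that are $O(1+\|x\|^m)$ [18, Theorem 7.12].

**(F2)** If deterministic rows converge to $\bar X$, and we append a fixed number of independent standard Gaussian columns, then almost surely the rows converge to $(\bar X,g)$. Here $g$ is standard Gaussian and independent of $\bar X$. To see this, apply Hoeffding's inequality to a countable convergence-determining family of bounded continuous functions, and a chi-square tail bound to the second moment. Then use Borel–Cantelli and (F1).

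**(F3)** For some constant $C_0$, almost surely $\|A\|_{\rm op}\le C_0$ for all large $p$ [19, Theorem 4.4.5]. On this event, (2) and (3) show that all iterates up to $t_*$ have norm $O(\sqrt p)$.

### 5.2 A Gaussian Decomposition

Write $A_{rc}=\sqrt{W_{rc}/p}\,B_{rc}$, where the $B_{rc}$ are independent standard Gaussian matrices.

**Lemma 1.** *Let $p,q\ge d$. On an enlarged probability space, each block $B=B_{rc}$ has matrices $P,\Gamma\in\mathbb R^{q\times d}$, $\tilde P,\tilde\Gamma\in\mathbb R^{p\times d}$ and $N\in\mathbb R^{d\times d}$ such that*
$$BP=\tilde\Gamma+\tilde P(\Gamma^\top P-N),\qquad B^\top\tilde P=\Gamma+P(\tilde\Gamma^\top\tilde P-N^\top),\tag{8}$$
*and the following hold.*

*(a) $P$ and $\tilde P$ have orthonormal columns. Their ranges contain the columns of $U^t_c$ and $Z^t_r$, respectively, for all $t\le t_*$.*

*(b) The entries of $\Gamma$ and $\tilde\Gamma$, over all blocks together, are i.i.d. $\mathcal N(0,1)$.*

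*(c) Each entry of $N$ is $\mathcal N(0,1)$.*

*Proof.* The iteration uses each block only through $d$ products $Bu$ and $d$ products $B^\top z$. Perform all these products one at a time, in order of computation. For each block, grow $P$ and $\tilde P$ from empty matrices as follows.

When $Bu$ is requested, choose measurably a unit vector $v_j$, orthogonal to the current $P$, with $u$ in the range of $[P,v_j]$. This is possible whether or not $u$ is already in the range of $P$. Reveal $Bv_j$, append $v_j$ to $P$, and define the next column of $\tilde\Gamma$ by
$$\tilde\gamma_j=(I-\tilde P\tilde P^\top)Bv_j+\tilde P\nu,$$
where $\nu$ is a fresh standard Gaussian vector. When $B^\top z$ is requested, likewise choose $\tilde v_i$, reveal $B^\top\tilde v_i$, and set $\gamma_i=(I-PP^\top)B^\top\tilde v_i+P\nu$ with a fresh $\nu$.

Given everything revealed so far, the unexplored parts $(I-\tilde P\tilde P^\top)B(I-PP^\top)$ are independent across blocks, and each is standard Gaussian on its subspace. This holds initially. It persists because each step reveals the action of one unexplored part on a known direction, which is independent of its action on the orthogonal complement. Hence each new $\tilde\gamma_j$ or $\gamma_i$ is standard Gaussian and independent of the past. This proves (a) and (b).

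For the final matrices, define $N=\tilde P^\top\tilde\Gamma+\Gamma^\top P-\tilde P^\top BP$. The columns of $\tilde\Gamma-BP$ lie in the range of $\tilde P$, and those of $\Gamma-B^\top\tilde P$ lie in the range of $P$. Projecting onto these ranges gives (8). Finally,
$$N_{ij}=\tilde v_i^\top\tilde\gamma_j+\gamma_i^\top v_j-\tilde v_i^\top Bv_j.$$
If $\tilde v_i$ was chosen before $v_j$, the last two terms cancel, and the first is a coordinate of some $\nu$. The other order is symmetric. This proves (c). ∎

### 5.3 The Case $m=2$

Let $\Gamma_c=[\Gamma_{1c},\dots,\Gamma_{\mathsf Rc}]$ and $\tilde\Gamma_r=[\tilde\Gamma_{r1},\dots,\tilde\Gamma_{r\mathsf C}]$. By Lemma 1, (F2), (F3) and Gaussian tail bounds, the following hold almost surely:

- the rows of $(X_c,\Gamma_c)$ converge to $(\bar X,g)$, and those of $(\mathcal E_r,\tilde\Gamma_r)$ converge to $(\bar{\mathcal E},\tilde g)$, where $g$ and $\tilde g$ are standard Gaussian and independent of the first components;
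- $\|N_{rc}\|=o(\sqrt p)$ and $\|\Gamma_{rc}^\top U^0_c\|=o(p)$;
- all iterates have norm $O(\sqrt p)$.

Fix such an outcome. The rest of this subsection is deterministic. Write $\approx$ when two matrices differ by $o(\sqrt p)$ in norm; such a difference does not affect the limit of the rows.

Define the bounded $d\times k$ matrices
$$a^t_{rc}=\sqrt{W_{rc}/p}\;P_{rc}^\top U^t_c,\qquad b^t_{rc}=\sqrt{W_{rc}/p}\;\tilde P_{rc}^\top Z^t_rQ^t_{rc}.$$
By Lemma 1(a), $U^t_c=P_{rc}P_{rc}^\top U^t_c$ and $Z^t_r=\tilde P_{rc}\tilde P_{rc}^\top Z^t_r$. Therefore
$$(a^t_{rc})^\top a^t_{rc}=\frac{W_{rc}}p(U^t_c)^\top U^t_c,\qquad(b^t_{rc})^\top b^t_{rc}=\frac{W_{rc}}p(Z^t_rQ^t_{rc})^\top Z^t_rQ^t_{rc},\tag{9}$$
and (8) gives
$$A_{rc}U^t_c\approx\tilde\Gamma_{rc}a^t_{rc}+\sqrt{W_{rc}/p}\;\tilde P_{rc}\Gamma_{rc}^\top U^t_c,\tag{10}$$
$$A_{rc}^\top Z^t_rQ^t_{rc}\approx\Gamma_{rc}b^t_{rc}+\sqrt{W_{rc}/p}\;P_{rc}\tilde\Gamma_{rc}^\top Z^t_rQ^t_{rc}.\tag{11}$$

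We prove by induction that, for all $r$ and $c$,
$$Z^t_r\approx\mathcal E_r+\sum_c\tilde\Gamma_{rc}a^t_{rc},\qquad\sum_c(a^t_{rc})^\top a^t_{rc}\to\Phi^t_r-\sigma^2I,\tag{12}$$
$$S^t_c\approx X_c+\sum_r\Gamma_{rc}b^t_{rc},\qquad\sum_r(b^t_{rc})^\top b^t_{rc}\to T^t_c.\tag{13}$$

These statements imply the theorem for $m=2$. Indeed, every subsequence has a further subsequence along which the stacked matrix $(b^t_{rc})_r$ converges to some $\bar b$. Along it, (13) says that
$$\text{the rows of }(X_c,\Gamma_c,S^t_c)\text{ converge to }(\bar X,\,g,\,\bar X+\bar b^\top g),\qquad\bar b^\top\bar b=T^t_c.\tag{14}$$
The law of $\bar b^\top g$ is $\mathcal N(0,T^t_c)$ whatever the subsequence, so (4) follows from (F1). In the same way, (12) gives (5). The coefficients may depend on the Gaussian matrices in any way, and need not converge.

**The base case.** At $t=0$, the last term of (10) is $o(\sqrt p)$. So (12) follows from (2), (9) and (H1).

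**From (12) to (13).** By (12) and the convergence of the rows of $(\mathcal E_r,\tilde\Gamma_r)$,
$$p^{-1}(Z^t_r)^\top Z^t_r\to\Phi^t_r,\qquad p^{-1}\tilde\Gamma_{rc}^\top Z^t_r=a^t_{rc}+o(1).$$
The first relation, with (9) and (1), gives the limit in (13). By the second, the last term of (11) is
$$\approx\sqrt{pW_{rc}}\;P_{rc}a^t_{rc}Q^t_{rc}=W_{rc}U^t_cQ^t_{rc}.$$
By (1), these terms sum over $r$ to $U^t_c$. They cancel the $-U^t_c$ in (3), which proves (13).

**From (13) at $t$ to (12) at $t+1$.** Write $\eta=\eta_{t,c}$ and $\bar J=\mathbb E\,\eta'(\bar X+G^t_c)$. Pass to a subsequence on which (14) holds. Since $T^t_c$ is positive definite, $\bar X+G^t_c$ has a density, and (H3) gives $J^t_c\to\bar J$. As $U^{t+1}_c=X_c-\eta(S^t_c)$, fact (F1) gives
$$q^{-1}(U^{t+1}_c)^\top U^{t+1}_c\to\Psi^{t+1}_c,\tag{15}$$
$$q^{-1}\Gamma_c^\top U^{t+1}_c\to\mathbb E\big[g\,(\bar X-\eta(\bar X+\bar b^\top g))^\top\big]=-\bar b\bar J^\top.$$
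The last equality is Gaussian integration by parts. The chain rule applies almost everywhere because $\bar b^\top$ is onto.

The original subsequence was arbitrary. So along the whole sequence, (15) holds and
$$q^{-1}\Gamma_{rc}^\top U^{t+1}_c=-b^t_{rc}(J^t_c)^\top+o(1).$$
Now (15) and (9) give the limit in (12) at $t+1$. The last term of (10) at $t+1$ is
$$\approx-q\sqrt{W_{rc}/p}\;\tilde P_{rc}b^t_{rc}(J^t_c)^\top\approx-\beta W_{rc}Z^t_rQ^t_{rc}(J^t_c)^\top.$$
Summed over $c$, this cancels the last sum in (2). The induction is complete, and Theorem 2 holds for $m=2$. ∎

### 5.4 The Case $m>2$

Weak convergence is already proved. By (F1), it remains to show that the $m$th powers of the row norms of $Z^t$ and $S^t$ are uniformly integrable.

Regard the row and column indices of $A$ as $\bar n=\tilde n+L$ distinct labels. For a set $\mathcal I$ of labels, let $\Pi$ be the coordinate projection onto $\mathcal I$, on either side. Put $h(j)=j\ln(\mathrm e\bar n/j)$. We claim that almost surely, for all large $\bar n$ and all nonempty $\mathcal I$,
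$$\|\Pi Z^t\|+\|\Pi S^t\|\lesssim\varrho:=\|\Pi X\|+\|\Pi X^0\|+\|\Pi\mathcal E\|+\sqrt{h(|\mathcal I|)}.\tag{16}$$

**One set of labels.** For now, replace the matrices $J^s_c$ by deterministic ones from a fixed ball that contains all values of the Jacobians. Run (2)–(3) also with $\check A=(I-\Pi)A(I-\Pi)$, and mark those iterates with a check.

In the checked iteration, the rows in $\mathcal I$ evolve in isolation. Hence $\Pi\check U^s$, $\Pi\check Z^s$ and $\Pi\check S^s$ have norm $\lesssim\varrho$. If $\|\check A\|_{\rm op}\le C_0$, all checked iterates have norm $O(\sqrt p)$.

Condition on such an $\check A$; the deleted entries are independent of it. Each column of $\Pi A_{rc}\check U^s_c$ or $\Pi A_{rc}^\top\check Z^s_r$ then has at most $|\mathcal I|$ nonzero entries. These are independent centered Gaussians of bounded variance. For any fixed $K$, a chi-square tail bound shows that all these columns have norm $\lesssim\sqrt{h(|\mathcal I|)}$, outside an event of probability $O(\exp(-Kh(|\mathcal I|)))$.

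Suppose this event does not occur and $\|A\|_{\rm op}\le C_0$. The identity $A-\check A=\Pi A+(I-\Pi)A\Pi$ and its analogue for $A^\top$ give
$$\|(A_{rc}-\check A_{rc})\check U^s_c\|+\|(A_{rc}-\check A_{rc})^\top\check Z^s_r\|\lesssim\varrho.$$
Subtract the two recursions, writing $AU-\check A\check U=A(U-\check U)+(A-\check A)\check U$ and similarly for the transpose. The denoisers are Lipschitz, so induction on $s$ gives $\|Z^s-\check Z^s\|+\|S^s-\check S^s\|\lesssim\varrho$. This proves (16) for the given set and the given $J^s_c$.

**All sets of labels.** There are at most $\exp h(j)$ sets of size $j$, and $h(j)\ge\ln\bar n$. The possible tuples $(J^s_c)$ have an $\bar n^{-1/2}$-net with $\bar n^{O(1)}$ points. For large $K$, a union bound over sets and net points gives total failure probability $O(\bar n^{-2})$.

When $\|A\|_{\rm op}\le C_0$, rounding $(J^s_c)$ to the net changes the iterates by $O(1)$ in norm. By Borel–Cantelli and (F3), (16) therefore holds for all tuples at once. In particular, it holds for the tuple that the decoder computes.

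**Uniform integrability.** List the row norms of $Z^t$ and $S^t$ together as $y_1\ge\dots\ge y_{\bar n}$. List those of $\mathcal E$ and $(X,X^0)$ as $w_1\ge\dots\ge w_{\bar n}$. Applying (16) to the $j$ largest rows gives, for every $j$,
$$\sum_{i\le j}y_i^2\lesssim\sum_{i\le j}\big(w_i^2+\ln(\mathrm e\bar n/i)\big).$$
Such inequalities between the partial sums of nonincreasing sequences are preserved by the increasing convex map $\phi(x)=x^{m/2}$. This is the Tomić–Weyl inequality, obtained by summing $\phi(x_i)-\phi(x_i')\le\phi'(x_i)(x_i-x_i')$ by parts. Thus
$$\frac1{\bar n}\sum_{i\le\epsilon\bar n}y_i^m\lesssim\frac1{\bar n}\sum_{i\le\epsilon\bar n}w_i^m+\int_0^\epsilon\big(\ln(\mathrm e/x)\big)^{m/2}\,dx.$$
By (H2) and (H4), the right side tends to zero with $\epsilon$, uniformly in $\bar n$. Since $\bar n^{-1}\sum_iy_i^2$ is bounded, at most $\epsilon\bar n$ of the $y_i$ exceed a level depending only on $\epsilon$. This gives uniform integrability and completes the proof. ∎

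## 6 Conclusion and Future Work

Under (H1)–(H4), state evolution for the coupled decoder follows from a blockwise Gaussian decomposition, two cancellations and, for $m>2$, a moment estimate. The finite-length bound of [1] is false as stated, and Theorem 1 replaces it. The finite-length curves in [1] should be recomputed with the corrected counts. It remains open whether the factor $D$ can be removed, and whether the error probability can be apportioned among types as proposed in [1].
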